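\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gr}{\mathcal{G}}
\newcommand{\Adj}{\mathcal{A}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\Lapu}{\mathcal{Q}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\spn}{span}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{fact}{Fact}[section]
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{Memory for consensus of networked double integrators under sensor bias and transient odd cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Constant biases in relative position sensors can be identified from an odd cycle of the sensing graph, even if the cycle later disappears. This article asks how many controller states an agent needs in order to make use of such a cycle. We consider $n$ double integrators in $\R^m$ on a weighted, undirected, jointly connected graph that is jointly non-bipartite over an unknown initial window. If each agent draws one Gaussian number independently of the graph, $3m+2$ states per agent give exponential consensus and estimation of the agent's own bias, almost surely. The gains use bounds on the size, weights and connectivity of the network. In contrast, every smooth deterministic law that is affine in the edge weights and works on all such graphs needs $\Omega(\log n)$ states per agent, for fixed $m$. Among these laws, consider those that tolerate state errors of smaller order than the length of the window. For them the optimal number of states is $\Theta(n)$. Identical deterministic agents without labels fail for some initial data when $n\ge 6$, whatever their memory.
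\end{abstract}

\section{Introduction}

A consensus law drives the measured relative positions of a network to zero. If each agent's sensor adds an unknown constant to its readings, the readings of neighbors contradict each other, and the network may drift or settle away from consensus. Adaptive compensation can keep the errors bounded \cite{SS}. Estimators that use no communication can stop a formation, at the shape perceived by a subset of its sensors \cite{GdM}.

Exact compensation is tied to odd cycles. Two neighbors who add their readings of each other obtain the sum of their biases. Shi, De Persis, Tesi and Monshizadeh \cite{SDTM} showed that, on a fixed connected graph, these sums determine the biases exactly when the graph is non-bipartite. Their estimator keeps one bias estimate per agent, but it stalls if the graph becomes bipartite. Sinha, Sukumar and Sinhmar \cite{SSS} treat time-varying graphs that need to be non-bipartite only over an initial window. Following the initial excitation approach \cite{BBK}, each of their $n$ agents in $\R^m$ integrates an $(mn+2)\times(mn+2)$ matrix indexed by the labels of all agents. Their theorem also assumes collective initial excitation of a closed-loop regressor, a condition for which joint non-bipartiteness is shown to be necessary.

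Thus a permanent odd cycle is handled with constant memory, and a transient one with memory quadratic in $n$. How much of this memory is needed? We are not aware of an earlier study of this question. The nearest results concern graph sketches. Randomized linear sketches test bipartiteness with polylogarithmically many measurements per vertex \cite{AGM}, and duality gives lower bounds for deterministic linear queries to nonnegative vectors \cite{ACK}. Those models have a central decoder. Here the stored information must be decoded by the network itself, and it evolves under nonlinear feedback.

The answer depends on how symmetry between the agents is broken. Our results, with $m$ fixed in all asymptotic statements, are the following.
\begin{itemize}
\item With one Gaussian number per agent, drawn independently of the graph, $3m+2$ states give almost sure exponential consensus. No labels and no excitation assumption on trajectories are used. With labels and no randomness, $(m+2)n+2m$ states suffice (Theorem~\ref{thm:upper}).
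\item Every smooth deterministic law that is affine in the edge weights needs $\Omega(\log n)$ states to work on all admissible weighted graphs, even with labels (Theorem~\ref{thm:lower}(b)). The laws of \cite{SDTM,SSS} and of this article have this form.
\item If such a law is also well conditioned (Definition~\ref{def:wc}), it needs more than $n/500-2m$ states. Our deterministic law is well conditioned, so the order $n$ is optimal in this class (Theorem~\ref{thm:lower}(a) and Proposition~\ref{prop:wc}).
\item With neither labels nor randomness, no amount of memory guarantees consensus for all initial data when $n\ge6$ (Proposition~\ref{prop:anon}).
\end{itemize}
In our laws an agent estimates only its own bias, which is all that consensus requires. In \cite{SSS} every agent estimates all $n$ biases.

Section II collects the tools and Section III states the problem. The control law is constructed in Section IV, and the lower bounds are proved in Section V. Section VI gives the six-agent example, and Section VII concludes.

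\section{Preliminaries}

\subsection{Notation}
The norm $\norm{\cdot}$ is Euclidean for vectors and Frobenius for matrices. We fix a unit vector $\ee\in\R^m$. A \emph{sign vector} is a nonconstant vector $\sigma$ with entries $\pm1$, indexed by vertices. An edge $ij$ is \emph{cut} if $\sigma_i\ne\sigma_j$, and \emph{uncut} otherwise. Smooth means $C^\infty$. Time arguments are often dropped.

\subsection{Graph Theory}
The graph $\Gr(t)$ on $\{1,\dots,n\}$ has adjacency matrix $\Adj(t)$, with piecewise continuous weights $a_{ij}(t)=a_{ji}(t)\ge0$ and $a_{ii}=0$. Its Laplacian and signless Laplacian are the symmetric matrices defined by
\[
x^\top\Lap x=\sum_{i<j}a_{ij}(x_i-x_j)^2,\qquad
x^\top\Lapu x=\sum_{i<j}a_{ij}(x_i+x_j)^2 .
\]
The \emph{union graph} over an interval has the integrals of the $a_{ij}$ as its weights. We fix constants $a_M,T>0$ and $0<\delta<a_MT$.

\begin{assum}\label{as:con}
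All weights are at most $a_M$. For every $t\ge0$, the edges with $\int_t^{t+T}a_{ij}\ge\delta$ form a connected graph on all $n$ vertices.
\end{assum}

\begin{assum}\label{as:odd}
For some $\bar T$, unknown to the agents, the union graph over $[0,\bar T]$ is non-bipartite.
\end{assum}

A graph satisfying both assumptions is \emph{admissible}. We may take $\bar T\ge T$, so that this union graph is also connected. Given any upper bound $\bar n\ge n$, put
\[
D\triangleq \bar n a_M,\qquad \rho\triangleq\frac{\delta}{\bar n^2T(1+2DT)^2}.
\]
The eigenvalues of $\Lap(t)$ and $\Lapu(t)$ lie in $[0,2D]$.

\subsection{Fundamental Results}

\begin{prop}[\cite{CRS}]\label{prop:Q}
For a connected graph, $\Lapu$ is positive definite if the graph is non-bipartite. Otherwise its kernel is spanned by the sign vector of the bipartition.
\end{prop}

The next result is standard (see \cite{AST}). We include the argument to make the rate explicit.

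\begin{prop}\label{prop:L}
Under Assumption~\ref{as:con}, every solution of $\dot x=-\Lap x$ with $\sum_ix_i=0$ satisfies $\norm{x(t)}\le e^{\rho T}e^{-\rho(t-s)}\norm{x(s)}$ for $t\ge s$.
\end{prop}
\begin{proof}
Let $S=\int_s^{s+T}x^\top\Lap x$. Then $\norm{x(s+T)}^2=\norm{x(s)}^2-2S$, and $\norm{x(t)-x(s)}^2\le 2DTS$ on $[s,s+T]$. By the triangle inequality,
\[
\int_s^{s+T}x(s)^\top\Lap(t)x(s)\dif t\le(1+2DT)^2S .
\]
The extreme entries of $x(s)$ differ by at least $\norm{x(s)}/\sqrt n$. They are joined by a path of fewer than $n$ edges, each of integrated weight at least $\delta$. So the left side is at least $\delta\norm{x(s)}^2/n^2$, and $S\ge\rho T\norm{x(s)}^2$. The claim follows because $\norm{x}$ is nonincreasing.
\end{proof}

\begin{prop}[Gordan's alternative, \cite{Sch}]\label{prop:G}
Given finitely many vectors in a real vector space, either a nontrivial nonnegative combination of them vanishes, or some linear functional is positive on all of them.
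\end{prop}

\begin{prop}[Sauer--Shelah bound for half-spaces, {\cite[Ch.~10]{Mat}}]\label{prop:VC}
Let $h_1,\dots,h_l$ lie in a real vector space of dimension $p$. As $\lambda$ ranges over the linear functionals, the set $\{j:\lambda(h_j)\le0\}$ takes at most $\sum_{s\le p}\binom ls$ values.
\end{prop}
We use this through the estimate $\sum_{s\le p}\binom ls\le16^p(17/16)^l\le2^{4p+l/10}$.

\section{Consensus with Limited Memory}

As in \cite{SSS}, the agents and their measurements obey
\[
\ddot q_i=u_i,\qquad z_{ij}=q_i-q_j+b_i,
\]
where $q_i\in\R^m$ and the biases $b_i\in\R^m$ are constant and unknown. \emph{Consensus} means that the solution exists for all $t\ge0$ and $q_i-q_j\to0$ for all $i,j$. The lower bounds concern this property alone. The control law will also bring the velocities to zero and estimate the biases.

\begin{assum}\label{as:info}
Agent $i$ knows $t$, $\dot q_i$ and its weights $a_{ij}(t)$. While $a_{ij}(t)>0$, it also has $z_{ij}$, $z_{ji}$, $\dot q_j$ and the controller state of agent $j$.
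\end{assum}

In particular, current neighbors know $y_{ij}\triangleq z_{ij}+z_{ji}=b_i+b_j$.

\begin{defn}\label{def:law}
A \emph{pairwise law with memory $d$} has controller states $\zeta_i\in\R^d$ and the form
\[
(\dot\zeta_i,u_i)=f_i(t,\zeta_i,\dot q_i)+\sum_ja_{ij}(t)\,f_{ij}(t,\zeta_i,\zeta_j,\dot q_i,\dot q_j,z_{ij},z_{ji}).
\]
The maps $f_i,f_{ij}$ are smooth. They may depend on the labels $i,j$ and on $n,a_M,\delta,T$, but not otherwise on the graph. The law is \emph{deterministic} if $\zeta_i(0)$ is a prescribed function of $i$ and $\dot q_i(0)$.
\end{defn}

An odd cycle whose decisive edges are present for a time $\varepsilon$ leaves a trace of order at most $\varepsilon$ in the state. It is natural to ask that errors of smaller order do no harm.

\begin{defn}\label{def:wc}
A \emph{two-phase graph} has adjacency matrix $\Adj_0$ on $[0,\varepsilon)$ and $\Adj_1$ afterwards. Here $\Adj_0$ has weights in $[0,a_M]$, the graph $\Adj_1$ is connected and bipartite with all edge weights equal to $a_M$, and $\Adj_0+\Adj_1$ is non-bipartite. A deterministic law is \emph{well conditioned} if the following holds for every such pair $\Adj_0,\Adj_1$, all biases, and all initial positions and velocities. If any error $\Delta(\varepsilon)=o(\varepsilon)$ is added to the closed-loop state at time $\varepsilon$, then
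\[
\lim_{\varepsilon\to0}\ \limsup_{t\to\infty}\ \max_{i,j}\norm{q_i-q_j}=0 .
\]
\end{defn}
Two-phase graphs are admissible for $0<\varepsilon\le T-\delta/a_M$.

\section{Control Law Design}

Let $\hat b_i$ be agent $i$'s estimate of its bias, and put $\tilde b_i\triangleq b_i-\hat b_i$. We use the feedback
\begin{equation}\label{eq:u}
u_i=-\dot q_i-\sum_ja_{ij}\big(\dot q_i-\dot q_j+z_{ij}-\hat b_i\big).
\end{equation}
In terms of $s_i\triangleq\dot q_i+q_i$, the closed loop is
\begin{equation}\label{eq:s}
\dot s_i=-\sum_ja_{ij}(s_i-s_j)-\Big(\sum_ja_{ij}\Big)\tilde b_i,\qquad \dot q_i=-q_i+s_i .
\end{equation}
It remains to make $\tilde b$ decay.

\subsection{Bias Estimation}
Fix an integer $\ell\ge1$ and gains
\[
\beta\ge2D+2\rho,\qquad k(t)=e^{-\kappa t},\qquad 0<\kappa\le\min\{1,\rho/2\}.
\]
Agent $i$ stores $r_i,v_i\in\R^\ell$, $x_i\in\R^{m\times\ell}$ and $\chi_i,\hat b_i\in\R^m$. It updates them by
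\begin{subequations}\label{eq:est}
\begin{align}
\dot r_i&=-\beta r_i+\sum_ja_{ij}(r_i+r_j),\\
\dot v_i&=\sum_ja_{ij}(r_i+r_j-v_i-v_j),\\
\dot x_i&=\sum_ja_{ij}\big(y_{ij}(r_j-v_j)^\top+x_j-x_i\big),\\
\dot\chi_i&=\sum_ja_{ij}(y_{ij}-\chi_i-\chi_j),\label{eq:chi}\\
\dot{\hat b}_i&=-\hat b_i+\frac{x_iv_i+k^2\chi_i}{\norm{v_i}^2+k^2}.\label{eq:bhat}
\end{align}
\end{subequations}
All states start at zero except the \emph{tags} $r_i(0)$. We consider two choices.
\begin{itemize}
\item[(R)] $\ell=1$, and the tags are independent standard Gaussian numbers. The memory is $3m+2$.
\item[(D)] $\ell=n$, and $r_i(0)$ is the $i$th unit vector. The memory is $(m+2)n+2m$.
\end{itemize}

Equation \eqref{eq:chi} is the estimator of \cite{SDTM}. The pair $(x_i,v_i)$ gives a second estimate as a ratio, in the manner of push-sum algorithms \cite{KDG}. The next two lemmas show that the estimates complement each other: the ratio is accurate unless $v_i$ is small, and $v_i$ is unlikely to be small unless $\chi_i$ is accurate.

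\begin{lem}\label{lem:eta}
Under Assumption~\ref{as:con}, and for any tags, $\eta_i\triangleq x_i-b_iv_i^\top$ satisfies $\norm{\eta_i(t)}=O(e^{-\rho t})$.
\end{lem}
\begin{proof}
Substituting $y_{ij}=b_i+b_j$ into \eqref{eq:est} gives
\begin{equation}\label{eq:eta}
\dot\eta_i=\sum_ja_{ij}(\eta_j-\eta_i)+\sum_ja_{ij}\big(b_jr_j^\top-b_ir_i^\top\big),\qquad\eta_i(0)=0 .
\end{equation}
The forcing terms sum to zero over $i$. They are $O(e^{-2\rho t})$, because $r$ evolves under $\Lapu-\beta I_n\le-2\rho I_n$. Proposition~\ref{prop:L}, applied to each entry, and variation of constants give the claim.
\end{proof}

Let $\Psi$ solve $\dot\Psi=-\Lapu\Psi$ with $\Psi(0)=I_n$, and let $\psi_i^\top\neq0$ be its $i$th row. Let $R,V\in\R^{n\times\ell}$ have rows $r_i^\top$ and $v_i^\top$.

\begin{lem}\label{lem:v}
For an admissible graph there are $w>0$ and symmetric matrices $W(t)$, both depending only on the graph and $\beta$, such that $W(t)\ge wI_n$ for $t\ge\bar T$ and
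\[
v_i(t)=R(0)^\top W(t)\psi_i(t),\qquad \norm{\chi_i(t)-b_i}\le\norm{\psi_i(t)}\norm{b}.
\]
\end{lem}
\begin{proof}
The matrix $\Theta\triangleq(\Psi^{-1})^\top$ solves $\dot\Theta=\Lapu\Theta$, so $R(t)=e^{-\beta t}\Theta(t)R(0)$. From $\dot V=-\Lapu V+\Lapu R$ we obtain $V=\Psi WR(0)$, where
\[
W(t)\triangleq\int_0^te^{-\beta s}\,\Theta(s)^\top\Lapu(s)\Theta(s)\dif s .
\]
This matrix is positive semidefinite and nondecreasing. Suppose that $\xi^\top W(\bar T)\xi=0$. Then $\dot\Theta\xi=\Lapu\Theta\xi=0$ almost everywhere on $[0,\bar T]$. Hence $\Theta\xi=\xi$ on that interval, and $\big(\int_0^{\bar T}\Lapu\big)\xi=0$. Proposition~\ref{prop:Q}, applied to the union graph, gives $\xi=0$. So we may take $w=\lambda_{\min}(W(\bar T))$.

Finally, \eqref{eq:chi} gives $\chi_i-b_i=-\sum_j\Psi_{ij}b_j$. The last bound follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{thm}\label{thm:upper}
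Fix an admissible graph and apply \eqref{eq:u}, \eqref{eq:est}. With the tags (D), and almost surely with the tags (R), the following holds for all biases and all initial positions and velocities. All closed-loop states are bounded, and there is $q^*\in\R^m$ such that
\[
\norm{q_i-q^*}+\norm{\dot q_i}+\norm{\hat b_i-b_i}=O(e^{-\alpha t})
\]
for every $i$ and every $0<\alpha<\kappa$.
\end{thm}

\begin{rem}
The gains and the exponent do not depend on when the odd cycle occurs or on how weak it is. The implied constant does, and it also depends on the tags.
\end{rem}

\begin{proof}
By \eqref{eq:bhat},
\begin{equation}\label{eq:E}
\dot{\tilde b}_i=-\tilde b_i-E_i,\qquad E_i\triangleq\frac{\eta_iv_i+k^2(\chi_i-b_i)}{\norm{v_i}^2+k^2}.
\end{equation}
Since $2k\norm{v_i}\le\norm{v_i}^2+k^2$, Lemma~\ref{lem:v} gives
\[
\norm{E_i}\le\frac{\norm{\eta_i}}{2k}+\norm b\,\phi_i,\qquad\phi_i\triangleq\frac{k^2\norm{\psi_i}}{\norm{v_i}^2+k^2}.
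\]
The first term is $O(e^{-\kappa t})$, by Lemma~\ref{lem:eta} and $\kappa\le\rho/2$.

Let $t\ge\bar T$. In case (D), $\norm{v_i}\ge w\norm{\psi_i}$, so $\phi_i\le k/(2w)$. In case (R), $v_i(t)$ is a centered Gaussian variable with standard deviation $\norm{W\psi_i}\ge w\norm{\psi_i}$. Bounding its density by its maximum, we find
\[
\E\,\phi_i(t)\le\frac1{\sqrt{2\pi}\,w}\int_\R\frac{k^2\dif v}{v^2+k^2}=\sqrt{\frac\pi2}\,\frac{k(t)}w .
\]
By Tonelli's theorem, almost surely $\int_0^\infty e^{\alpha t}\phi_i\dif t<\infty$ for all $i$ and all rational $\alpha<\kappa$, and hence for all $\alpha<\kappa$. This event involves only the graph and the tags.

In both cases, then, $\int_0^\infty e^{\alpha t}\norm{E_i}\dif t<\infty$. As $\alpha<1$, equation \eqref{eq:E} yields
\[
e^{\alpha t}\norm{\tilde b_i(t)}\le\norm{b_i}+\int_0^\infty e^{\alpha s}\norm{E_i(s)}\dif s .
\]
So the forcing in \eqref{eq:s} is $O(e^{-\alpha t})$. The mean of the $s_i$ therefore converges at this rate to some $q^*$. The deviations from the mean decay at the same rate, by Proposition~\ref{prop:L} and $\alpha<\rho$. The second equation of \eqref{eq:s} now gives the claims for $q_i$ and $\dot q_i$.

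For boundedness, note that the flow of $-\Lapu$ is nonexpansive and $R$ decays exponentially. Hence $V$ and $\chi$ are bounded, and so is $x_i=\eta_i+b_iv_i^\top$.
\end{proof}

\begin{prop}\label{prop:wc}
The law with tags (D) is well conditioned. With tags (R), the property in Definition~\ref{def:wc} holds almost surely for each fixed pair $\Adj_0,\Adj_1$.
\end{prop}
\begin{proof}
Let $\sigma$ be the sign vector of $\Adj_1$, and let $\Lapu_0$ be the signless Laplacian of $\Adj_0$. After the error has been added, the quantities
\[
\bar v\triangleq\frac1n\sum_i\sigma_iv_i=\frac\varepsilon nR(0)^\top\Lapu_0\sigma+o(\varepsilon),\qquad
\bar\eta\triangleq\frac1n\sum_i\eta_i=o(\varepsilon)
\]
are constant in time. Since $\Adj_0$ has an uncut edge, $\Lapu_0\sigma\ne0$. So $R(0)^\top\Lapu_0\sigma\ne0$ in case (D), and almost surely in case (R).

As $t\to\infty$ we have $R\to0$. Thus $v_i\to\sigma_i\bar v$ by Proposition~\ref{prop:Q}, and $\eta_i\to\bar\eta$ by \eqref{eq:eta}. Also $\chi$ is bounded and $k\to0$. For small $\varepsilon$, \eqref{eq:E} therefore gives $\lim_t\norm{\tilde b_i}\le\norm{\bar\eta}/\norm{\bar v}=o(1)$. By \eqref{eq:s} and Proposition~\ref{prop:L}, $\limsup_t\norm{q_i-q_j}$ is at most $\lim_t\norm{\tilde b}$ times a constant independent of $\varepsilon$.
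\end{proof}

\section{Necessary Memory for Deterministic Laws}

We first isolate the way in which the biases enter a deterministic pairwise law. Put $p_i\triangleq q_i+b_i/2$, so that
\begin{equation}\label{eq:z}
z_{ij}=p_i-p_j+y_{ij}/2 .
\end{equation}
With $X_i\triangleq(p_i,\dot q_i,\zeta_i)\in\R^K$ and $K\triangleq d+2m$, the closed loop takes the form
\begin{equation}\label{eq:X}
\dot X_i=F_i(t,X_i)+\sum_ja_{ij}(t)\,G_{ij}(t,X_i,X_j,y_{ij})
\end{equation}
with smooth $F_i$ and $G_{ij}$. An \emph{experiment} is a choice of graph and biases, started from $q_i(0)=-b_i/2$ and $\dot q_i(0)=0$. All experiments have the same $X(0)$.

\begin{fact}\label{fact}
Let two experiments have biases related by $b_i'=b_i+c\sigma_i\ee$. Suppose that $X=X'$ at some time, and that from then on both use the same graph, with cut edges only. Then $y_{ij}=y'_{ij}$ on all active edges, so $X=X'$ from then on. For $\sigma_i=1$ and $\sigma_j=-1$ this gives
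\[
(q_i-q_j)-(q_i'-q_j')=c\,\ee .
\]
If $c\ne0$, the two experiments cannot both reach consensus.
\end{fact}

We must arrange this situation with an uncut edge in the past of each experiment, so that both graphs are admissible. The key is the following lemma. It says that a cone generated by the edges of a complete graph must have quadratic dimension if every cut is to be a face. Its proof uses backward sampling \cite{GW} and an $\varepsilon$-net count \cite{HW}.

\begin{lem}\label{lem:cut}
Let $M=500K$. To each edge $ij$ of the complete graph on $M$ vertices assign a vector $g_{ij}\in\R^N$, where $N\le MK$. Then there are a sign vector $\sigma$ and a relation $\sum_{i<j}\gamma_{ij}g_{ij}=0$ whose coefficients are nonnegative on all uncut edges and positive on at least one of them.
\end{lem}
\begin{proof}
Suppose not. Apply Proposition~\ref{prop:G} modulo the span of the cut edges. For each sign vector $\sigma$ it gives a functional $\lambda_\sigma$ such that $\lambda_\sigma(g_{ij})$ is zero on cut edges and positive on uncut edges.

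\emph{Step 1: sampling.} Put $L=124K$, so that $4L+1\le M$ and $\nu\triangleq N/L^2<1/30$. Choose disjoint vertex sets $A,B,\mathcal I$ of sizes $L,L,2L+1$, uniformly at random. For $i\in\mathcal I$ define
\begin{gather*}
U_0=\spn\{g_{ab}:a\in A,\ b\in B\},\\
U_i^+=U_0+\spn\{g_{ib}:b\in B\},\qquad U_i^-=U_0+\spn\{g_{ai}:a\in A\},
\end{gather*}
and $H_i=(U_i^++U_i^-)/U_0$. Call a pair $ij$ in $\mathcal I$ \emph{good} if $g_{ij}$ lies in both $U_i^++U_j^-$ and $U_i^-+U_j^+$. There are $P=L(2L+1)$ pairs in $\mathcal I$. Let $P_0$ count those that are not good. We claim that
\begin{equation}\label{eq:sample}
\E P_0\le2\nu P,\qquad\E\sum_{i\in\mathcal I}\dim H_i\le2\nu P .
\end{equation}

Pick distinct $i,j\in\mathcal I$ at random, and condition on the sets $A'=A\cup\{i\}$ and $B'=B\cup\{j\}$. Then $(i,j)$ is uniform on $A'\times B'$. Among the vectors of the edges between $A'$ and $B'$, fix a basis of their span. If $g_{ij}\notin U_i^++U_j^-$, then $ij$ belongs to this basis, which happens with probability at most $N/L^2$. Exchanging $i$ and $j$ gives the first bound.

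For the second, condition on $A'$ and $B$, and fix a basis among the edges between them. The dimension of $U_i^+/U_0$ is at most the number of basis edges at $i$, whose mean is at most $N/L$. The same holds for $U_i^-/U_0$. As $(2L+1)\,2N/L=2\nu P$, this proves \eqref{eq:sample}.

\emph{Step 2: a vector for each good pair.} Fix $A,B,\mathcal I$. For each good pair choose decompositions
\[
g_{ij}=\xi_i^++\xi_j^-=\xi_i^-+\xi_j^+,\qquad\xi_i^\pm\in U_i^\pm,\quad\xi_j^\pm\in U_j^\pm .
\]
Let $h_{ij}=h_{ji}$ be the class of $\xi_i^--\xi_i^+=\xi_j^--\xi_j^+$ modulo $U_0$. It lies in $H_i\cap H_j$.

Let $\sigma$ be $-1$ on $B$, uniformly random on $\mathcal I$, and $+1$ elsewhere. Then $\lambda_\sigma$ vanishes on $U_i^{\sigma_i}\supseteq U_0$ for every $i\in\mathcal I$. If $\sigma_i=\sigma_j=1$, then $\lambda_\sigma(g_{ij})=\lambda_\sigma(\xi_i^-)=\lambda_\sigma(h_{ij})$. If $\sigma_i=\sigma_j=-1$, then $\lambda_\sigma(g_{ij})=\lambda_\sigma(\xi_i^+)=-\lambda_\sigma(h_{ij})$. Thus
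\begin{equation}\label{eq:sign}
\sigma_i\lambda_\sigma(h_{ij})>0\quad\text{for every good uncut pair.}
\end{equation}

\emph{Step 3: counting.} For $i\in\mathcal I$ let
\[
Z_i=\{j:\ ij\text{ is good and }\sigma_i\lambda_\sigma(h_{ij})\le0\}.
\]
By \eqref{eq:sign}, every $j\in Z_i$ has $\sigma_j=-\sigma_i$. So $Z_i$ equals a given set $Z$ with probability at most $2^{-|Z|}$. The vectors $h_{ij}$ do not depend on $\sigma$. By Proposition~\ref{prop:VC}, $Z_i$ has at most $2^{4\dim H_i+L/5}$ possible values, and this number therefore bounds $\E_\sigma2^{|Z_i|}$. Jensen's inequality gives
\[
\E_\sigma|Z_i|\le4\dim H_i+L/5 .
\]
For a good cut pair, the numbers $\sigma_i\lambda_\sigma(h_{ij})$ and $\sigma_j\lambda_\sigma(h_{ij})$ are opposite, so $j\in Z_i$ or $i\in Z_j$. Each pair is cut with probability $1/2$. Hence
\[
\tfrac12(P-P_0)\le4\sum_{i\in\mathcal I}\dim H_i+P/5 .
\]
Averaging over $A,B,\mathcal I$ and using \eqref{eq:sample}, we get $\frac12-\nu\le8\nu+\frac15$. So $\nu\ge1/30$, a contradiction.
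\end{proof}

In \eqref{eq:X} the vector attached to an edge also depends on $y_{ij}$. The next lemma accounts for this.

\begin{lem}\label{lem:two}
Let $M=500K$ and $J=6^M$. Let vectors $g_{ij}(y)\in\R^{MK}$ be given for $1\le i<j\le M$ and $y\in\{2,\dots,2J\}$. Then there are a sign vector $\sigma$, an integer $c\ne0$, points $\theta$ and $\theta'=\theta+c\sigma$ of $\{1,\dots,J\}^M$, and weights $a_{ij},a_{ij}'\in[0,a_M)$ such that
\begin{equation}\label{eq:match}
\sum_{i<j}a_{ij}\,g_{ij}(\theta_i+\theta_j)=\sum_{i<j}a'_{ij}\,g_{ij}(\theta'_i+\theta'_j).
\end{equation}
Each of $a$ and $a'$ is positive on some uncut edge.
\end{lem}
\begin{proof}
For each $\theta\in\{1,\dots,J\}^M$, apply Lemma~\ref{lem:cut} to the vectors $g_{ij}(\theta_i+\theta_j)$, and let $\sigma=\sigma(\theta)$ be the resulting sign vector. The vector $\theta-\theta_1\sigma_1\sigma$ has first entry zero and all other entries in $\{1-J,\dots,2J\}$. So the pair $(\sigma,\theta-\theta_1\sigma_1\sigma)$ takes at most $2^M(3J)^{M-1}<J^M$ values. Two distinct points $\theta,\theta'$ therefore have the same $\sigma$ and differ by an integer multiple of it.

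On cut edges, $\theta_i+\theta_j=\theta_i'+\theta_j'$. Add the same large constant to the coefficients of all cut edges, in the relations for both $\theta$ and $\theta'$. The two sums remain equal, and all coefficients become nonnegative. Finally, scale both sums by a small positive factor.
\end{proof}

\begin{thm}\label{thm:lower}
Consider a deterministic pairwise law with memory $d$, and let $K=d+2m$.
\begin{itemize}
\item[(a)] If the law is well conditioned, then $n<500K$.
\item[(b)] If the law reaches consensus for all admissible graphs, biases, and initial positions and velocities, then $n<1000K2^K$. In particular, $d>\log_2n-\log_2\log_2n-2m-10$.
\end{itemize}
\end{thm}

\begin{proof}[Proof of (a)]
Suppose that $n\ge M=500K$. For $i<j\le M$, let $g_{ij}(y)\in\R^{MK}$ have block $G_{ij}(0,X_i(0),X_j(0),y\ee)$ in position $i$, block $G_{ji}(0,X_j(0),X_i(0),y\ee)$ in position $j$, and zeros elsewhere. Apply Lemma~\ref{lem:two}, and put $\theta_i=0$ and $\sigma_i=1$ for $i>M$.

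Consider the experiments with biases $b_i=\theta_i\ee$ and $b_i'=b_i+c\sigma_i\ee$. On $[0,\varepsilon)$ they use the weights $a$ and $a'$ respectively, with the agents $i>M$ isolated. Afterwards both use all cut edges, with weight $a_M$. An uncut edge and any vertex of the opposite sign form a triangle, so both are two-phase graphs.

By \eqref{eq:match}, $\dot X(0)=\dot X'(0)$, so $X(\varepsilon)-X'(\varepsilon)=o(\varepsilon)$. Add this error to the second experiment, and no error to the first. By Fact~\ref{fact}, the two asymptotic disagreements add up to at least $|c|\ge1$ for every small $\varepsilon$. This contradicts Definition~\ref{def:wc}.
\end{proof}

For (b) the two states must agree exactly, since a law could hide information in terms of higher order in $\varepsilon$. We first steer many agents to states at which \eqref{eq:match} persists along the motion. The steering adapts Krener's dimension-raising argument \cite{Kre}. It uses only a forest, so that the signs and biases of the roots remain free.

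\begin{proof}[Proof of (b)]
Suppose that $n\ge1000K2^K$, and let $M=500K$.

\emph{Step 1: removing the drift.} Let $\varphi_i^t$ be the flow of $F_i$ from time $0$ to time $t$. Choose $0<\tau\le T-\delta/a_M$ and open neighborhoods $\mathcal O_i$ of $X_i(0)$ on which $\varphi_i^t$ is defined for $0\le t\le\tau$. The substitution $X_i=\varphi_i^t(Y_i)$ turns \eqref{eq:X} into
\begin{equation}\label{eq:Y}
\dot Y_i=\sum_ja_{ij}(t)\,\hat G_{ij}(t,Y_i,Y_j,y_{ij}),\qquad Y_i\in\mathcal O_i,\quad Y(0)=X(0),
\end{equation}
with smooth $\hat G_{ij}$. An isolated agent now has constant $Y_i$.

\emph{Step 2: preparation.} A \emph{preparation} consists of a time $t_0\in[0,\tau)$, a rooted forest on all $n$ vertices, a value $y_{ij}\in\R^m$ on each forest edge, and a nonempty embedded submanifold $\mathcal S_i\subseteq\mathcal O_i$ for each root $i$. We require that
\begin{itemize}
\item[(i)] the tree of $i$ has at most $2^{\dim\mathcal S_i}$ vertices;
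\item[(ii)] every point of $\mathcal S_i$ equals $Y_i(t_0)$ for a solution of \eqref{eq:Y} on that tree, with the given edge values and some piecewise constant weights in $[0,a_M]$.
\end{itemize}
The forest without edges, with $t_0=0$ and $\mathcal S_i=\{X_i(0)\}$, is a preparation. Fix a preparation with the fewest trees.

We claim that, whenever $i\ne j$ are roots with $\dim\mathcal S_i=\dim\mathcal S_j$,
\begin{equation}\label{eq:tan}
\hat G_{ij}(t,Y_i,Y_j,y)\text{ is tangent to }\mathcal S_i\text{ at }Y_i
\end{equation}
for all $t\in(t_0,\tau)$, $Y_i\in\mathcal S_i$, $Y_j\in\mathcal S_j$ and $y\in\R^m$.

Suppose that this fails at $(t_1,\bar Y_i,\bar Y_j,y)$. For $t_2\in(t_1,\tau)$ close to $t_1$, the vector $\int_{t_1}^{t_2}\hat G_{ij}(t,\bar Y_i,\bar Y_j,y)\dif t$ is not tangent either. The trees evolve independently, so we can steer $j$ to $\bar Y_j$ and $i$ to any $Y_i\in\mathcal S_i$ by time $t_0$. After $t_0$, keep all edges off except $ij$. Give it the value $y$, and weight $\omega$ during $[t_1,t_2]$ only.

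The resulting state $\Phi(Y_i,\omega)$ of agent $i$ at time $t_2$ is smooth near $(\bar Y_i,0)$ in $\mathcal S_i\times\R$. We have $\Phi(Y_i,0)=Y_i$, and $\partial_\omega\Phi(\bar Y_i,0)$ is the integral above. So $\Phi$ embeds a neighborhood of $(\bar Y_i,0)$. The image of its part with $0<\omega<a_M$ is a submanifold of dimension $\dim\mathcal S_i+1$. Join the two trees by $ij$, keep $i$ as the root, and give it this submanifold. The other roots keep theirs. This is a preparation with time $t_2$ and fewer trees, which proves the claim.

If each dimension $0,\dots,K$ occurred at fewer than $M$ roots, (i) would give $n<M2^{K+1}$. So some $M$ roots, say $1,\dots,M$, have the same dimension.

\emph{Step 3: exact matching.} Let $\mathcal S=\mathcal S_1\times\dots\times\mathcal S_M$. For $i<j\le M$ and $y\in\{2,\dots,2J\}$, with $J=6^M$, let $g_{ij}(t,Y;y)\in\R^{MK}$ have blocks $\hat G_{ij}(t,Y_i,Y_j,y\ee)$ and $\hat G_{ji}(t,Y_j,Y_i,y\ee)$ in positions $i$ and $j$, and zeros elsewhere. By \eqref{eq:tan}, these finitely many vector fields are tangent to $\mathcal S$.

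Choose $(t^*,Y^*)\in(t_0,\tau)\times\mathcal S$ to maximize the sum of the ranks of all their subfamilies. Rank is lower semicontinuous, so each of these ranks is constant near $(t^*,Y^*)$ in $(t_0,\tau)\times\mathcal S$. Apply Lemma~\ref{lem:two} at this point. Form the matrix whose columns are the $g_{ij}(t,Y;\theta_i+\theta_j)$ with $a_{ij}>0$ and the $-g_{ij}(t,Y;\theta_i'+\theta_j')$ with $a'_{ij}>0$. Its rank is locally constant, so the orthogonal projector onto its kernel is smooth.

Apply this projector to the vector of positive weights. Near $(t^*,Y^*)$ we obtain smooth weights $a_{ij}(t,Y)$ and $a'_{ij}(t,Y)$ in $[0,a_M)$, with unchanged supports, for which \eqref{eq:match} holds identically. Both sides define the same vector field on $\mathcal S$. Follow it from $(t^*,Y^*)$ for a short time, until $t^{**}<\tau$. Along this curve the weights are continuous functions $a_{ij}(t)$ and $a'_{ij}(t)$ of time alone.

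\emph{Step 4: the two experiments.} Put $b_i=\theta_i\ee$ at the roots $1,\dots,M$. At all other roots put $b_i=0$ and $\sigma_i=1$. Extend $b$ along the forest so that each edge has its prescribed value $b_i+b_j=y_{ij}$. Extend $\sigma$ so that every forest edge is cut. Let $b_i'=b_i+c\sigma_i\ee$, which gives the same values on the forest.

Both experiments use the same forest weights to steer the roots $1,\dots,M$ to $Y^*$ by time $t_0$. They have no edges on $[t_0,t^*)$. On $[t^*,t^{**})$ they use $a(t)$ and $a'(t)$ respectively. Afterwards both use all cut edges, with weight $a_M$. By uniqueness of solutions, $X(t^{**})=X'(t^{**})$.

Both graphs satisfy Assumption~\ref{as:con}, since $t^{**}<T-\delta/a_M$. Both satisfy Assumption~\ref{as:odd}, since each has used an uncut edge. Fact~\ref{fact} shows that one of the experiments fails to reach consensus, a contradiction.

The last inequality in (b) is immediate if $K>\log_2n$. Otherwise it follows from $2^K>n/(1000\log_2n)$.
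\end{proof}

\begin{rem}
Once its tags are fixed, the law (R) is deterministic with $K=5m+2$. For large $n$, every choice of tags is therefore defeated by some admissible graph. So it is essential in Theorem~\ref{thm:upper} that the graph be fixed independently of the tags.
\end{rem}

\section{A Six-Agent Example}

The law (R) breaks symmetry by chance, and the law (D) by labels. An example of the indistinguishability type introduced in \cite{Ang} shows that some such device is needed. Call a law \emph{anonymous and deterministic} if all agents apply the same causal rule to the data of Assumption~\ref{as:info}, from the same initial memory and without labels. We assume that closed-loop solutions are unique, but require neither smoothness nor finite memory.

\begin{prop}\label{prop:anon}
For $n\ge6$, no anonymous deterministic law reaches consensus for all admissible graphs, biases, and initial positions and velocities.
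\end{prop}
\begin{proof}
Let $n=6$, $\sigma=(1,1,1,-1,-1,-1)$ and $0<\tau\le T-\delta/a_M$. Consider the two experiments below, in which every edge has weight $a_M$.
\[
\begin{array}{c|c|c}
\text{biases, in units of }\ee&\text{edges on }[0,\tau)&\text{edges afterwards}\\\hline
(0,0,-2,0,0,2)&12,\ 45,\ 36&15,\ 53,\ 34,\ 42,\ 26,\ 61\\
(1,1,-1,-1,-1,1)&13,\ 46,\ 25&15,\ 53,\ 34,\ 42,\ 26,\ 61
\end{array}
\]
The biases differ by $\sigma$, and the final hexagon has only cut edges. The two union graphs contain the triangles $\{1,2,6\}$ and $\{1,3,5\}$ respectively, so both are admissible.

In either experiment, every agent starts with $p_i=\dot q_i=0$. On $[0,\tau)$ it has exactly one neighbor, and $y_{ij}=0$. By \eqref{eq:z}, all six matched pairs are copies of the same symmetric two-agent system. So at time $\tau$ each agent has the same $p_i$, velocity and memory in both experiments. The argument of Fact~\ref{fact} applies, and one experiment fails to reach consensus.

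For $n>6$, give each additional agent sign $+1$, and bias $0$ in the first experiment and $\ee$ in the second. Keep it isolated until time $\tau$, and join it to agent $4$ afterwards.
\end{proof}

On a fixed connected non-bipartite graph, the estimator \eqref{eq:chi} of \cite{SDTM} is anonymous and deterministic and has only $m$ states. The obstructions of Sections V and VI therefore do not arise when the graph is fixed.

\section{Conclusion}

On a jointly connected graph, one random number and $3m+2$ states per agent suffice to turn a transient odd cycle into exact consensus, provided that the graph does not depend on the random numbers. No deterministic pairwise law does this with memory bounded independently of $n$. For well-conditioned deterministic pairwise laws and fixed $m$, the optimal memory is $\Theta(n)$. Without the conditioning requirement we have located the optimum only between $\Omega(\log n)$ and $O(n)$, and we leave this gap open. Both lower bounds use smoothness and real-valued edge weights. They do not cover hybrid controllers, or graphs restricted to unit weights and a dwell time.

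\end{document}
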